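# Dimensionality Reduction for Distances to Circles and Spheres, with Applications to Circumradii and Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen [Mag02] showed that $n$ Euclidean points can be mapped into $O(\varepsilon^{-2}k\log n)$ dimensions so that the distance from every point to the flat through any $k$ others is kept within a factor of $1+\varepsilon$. We ask what happens when the flat through the $k$ points is replaced by the sphere through them. For every fixed $k\ge 3$ and $\varepsilon>0$, the number of dimensions needed turns out to be $\Theta(\sqrt{n\log n})$. The upper bound is attained by a linear map. The lower bound holds for arbitrary maps, already for circles, and however large the permitted distortion is. If only incidences must be kept, the answer is $\Theta(\sqrt n)$. As applications, we show that $\Theta(\sqrt{n\log n})$ dimensions are necessary and sufficient to preserve the circumradii of tetrahedra along with lengths, areas and volumes, and also to preserve distances from points to planes in hyperbolic space. Thus the Johnson–Lindenstrauss lemma carries over to hyperbolic space, while Magen's extension of it does not.

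## 1 Introduction

How far the dimension of a finite Euclidean set can be reduced depends on which measurements have to survive. For the pairwise distances of $n$ points, Johnson and Lindenstrauss [JL84] achieve relative error $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. The optimal dimension is now known for the whole range of $\varepsilon$ [LN17, AK17, Jai26].

Magen [Mag02] proposed to preserve also the figures that the points span. He proved that $O(\varepsilon^{-2}k\log n)$ dimensions suffice for the distances from points to affine hulls of $k$ points, and hence for normalized volumes. For volumes alone, the bound was lowered to $O(k/\varepsilon+\varepsilon^{-2}\log n)$ in [MZ08]. There are related results for curves and surfaces [AHY07], for smallest enclosing balls [She14, Lot19], and for distances in hyperbolic space [BM09]. All of these use random projections, and their dependence on $n$ is logarithmic.

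Two points determine a line and three determine a circle, so it is natural to put Magen's question for circles. Let $\mathcal O(S)$ be the sphere of least dimension through a finite set $S$, or the affine hull of $S$ if no sphere passes through it. Let $\mathrm{sd}(x,S)$ be the distance from $x$ to $\mathcal O(S)$. We want a map $f$ with $\mathrm{sd}(f(x),f(S))\approx\mathrm{sd}(x,S)$ for every point $x$ and every small subset $S$ of a given set $X$.

Random projections fail at this task. They turn the circle through $S$ into an ellipse, which is not the circle through $f(S)$. In fact every concyclic quadruple of $X$ imposes an exact equation on $f$. We know of no earlier treatment of the question, and of no earlier upper bound below the trivial $n-1$.

*Our Result:* Every $n$-point Euclidean set has a linear map into
$$O\big(\sqrt{n\log n}+\varepsilon^{-2}k\log^3 n\big)$$
dimensions that preserves, within a factor of $1+\varepsilon$, the distances from its points to all flats and spheres spanned by at most $k$ of its points, and the radii of these spheres. Conversely, for every $D$ there is an $n$-point set for which any map that preserves $\mathrm{sd}(x,S)$ within a factor of $D$, for all $|S|\le 3$, needs $\Omega(\sqrt{n\log n})$ dimensions. The implied constant does not depend on $D$. The bounds match whenever $k\ge3$ and $\varepsilon^{-2}k\le n^{0.49}$.

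Magen pictures the vectors whose norms are nearly preserved as rubber rods that stabilize a configuration. We also need rigid rods, whose lengths do not change at all. The following tool supplies both kinds.

**Lemma 1.** *Let $W,V\subset\mathbb R^N$ be finite and let $0<\eta\le\frac12$. There is a linear map $T:\mathbb R^N\to\mathbb R^t$, with $t=O\big(\sqrt{|W|}+\eta^{-2}\log(2+|V|)\big)$, such that $\|Tw\|=\|w\|$ for all $w\in W$ and $\big|\|Tv\|^2-\|v\|^2\big|\le\eta\|v\|^2$ for all $v\in V$.*

We claim no novelty for this lemma. With $V$ empty it is the rank bound of Barvinok and Pataki [Bar95, Pat98]. In general it is a variant of Jain's rank reduction [Jai26] in which some quadratic forms are frozen from the start. We include a short proof in Section 2.

The main issue is how many rigid rods are needed. For the upper bound, we show that it suffices to tie each subset rigidly to a nearby point, and that $O(n\log n)$ rods do this for all subsets at once. For the lower bound, we construct $n$ points that contain about $n\log n$ nearly concyclic quadruples at many scales. These force about $\sqrt{n\log n}$ vectors in the image to be nearly orthogonal.

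*Applications:* By Magen's theorem, lengths, areas, volumes of tetrahedra and circumradii of triangles can all be preserved in $O(\log n)$ dimensions. In Section 5.1 we show that adding the circumradii of tetrahedra raises the dimension to $\Theta(\sqrt{n\log n})$.

Benjamini and Makarychev [BM09] proved that $O(\varepsilon^{-2}\log n)$ dimensions preserve distances in hyperbolic space. In Section 5.2 we show that distances to hyperbolic planes need $\Theta(\sqrt{n\log n})$ dimensions, and that even distances to hyperbolic lines need $\Omega(\sqrt n)$.

## 2 Preliminaries and Notation

A map *preserves* a quantity *within a factor of $D$* if the new value lies between $1/D$ and $D$ times the old one. In particular, the new value is zero, or infinite, exactly when the old one is. As in [Mag02], $\mathcal L(S)$ is the affine hull of $S$, $P(x,S)$ is the projection of $x$ onto it, and $\mathrm{ad}(x,S)=\|x-P(x,S)\|$. The sets $S$ are always finite and nonempty.

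Call $S$ *cospherical* if some point is equidistant from all its members. Equivalently, for any fixed $w$, the function $z\mapsto\|z-w\|^2$ agrees on $S$ with an affine function. In this case there is a unique equidistant point $o\in\mathcal L(S)$. Its distance from the members of $S$ is the *circumradius* $\rho=\rho(S)$, and $\mathcal O(S)$ is the sphere in $\mathcal L(S)$ with center $o$ and radius $\rho$. If $S$ is not cospherical, we put $\mathcal O(S)=\mathcal L(S)$ and $\rho=\infty$. Thus $\mathcal O(S)=S$ for $|S|\le2$, and $\mathcal O(S)$ is a circle or a line for $|S|=3$.

Let $S$ be cospherical with $|S|\ge2$. The *power* of a point $z$ is $\mathrm{pow}(z)=\|z-o\|^2-\rho^2$. Put $a=\mathrm{ad}(x,S)$, and let $r_-=\mathrm{sd}(x,S)$ and $r_+$ be the least and greatest distances from $x$ to a point of $\mathcal O(S)$. Since $r_\pm^2=a^2+(\|P(x,S)-o\|\pm\rho)^2$, we have
$$r_-^2r_+^2=\mathrm{pow}(x)^2+4a^2\rho^2. \tag{1}$$
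We set $\delta(x,S)=r_-r_+/(2\rho)$, and $\delta(x,S)=\mathrm{ad}(x,S)$ if $S$ is not cospherical. From $\max(\rho,r_-)\le r_+\le r_-+2\rho$ we get
$$\tfrac12\,\mathrm{sd}\cdot\max(1,\mathrm{sd}/\rho)\ \le\ \delta\ \le\ \tfrac32\,\mathrm{sd}\cdot\max(1,\mathrm{sd}/\rho). \tag{2}$$

For a linear map $T$, write $E_T(u,v)=\langle Tu,Tv\rangle-\langle u,v\rangle$. We call $T$ *$\eta$-isometric* on a flat if $|E_T(u,v)|\le\eta\|u\|\|v\|$ for all $u,v$ parallel to it. The unit sphere of a $j$-dimensional space has a $\frac14$-net of size at most $9^j$. The norm of a quadratic form is at most twice its largest absolute value on such a net. Taking $V$ in Lemma 1 to be a union of nets gives the following.

**Corollary 1.** *For any $n$-point set $X$ and finite set of vectors $W$, there is a linear map into $O(\sqrt{|W|}+\eta^{-2}j\log n)$ dimensions that preserves all norms in $W$ exactly and is $\eta$-isometric on every flat spanned by at most $j$ points of $X$.*

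*Proof.* (Lemma 1) We follow the iteration of [Jai26], using the Gaussian projection of Rothvoss [Rot17] for a single step. Suppose the vectors currently lie in $\mathbb R^m$, where $m^2\ge32|W|$.

Let $\mathcal H$ be the space of symmetric $m\times m$ matrices $H$ with $\langle w,Hw\rangle=0$ for all $w\in W$, equipped with the Frobenius inner product. Let $K\subset\mathcal H$ consist of the matrices of operator norm at most 1, and let $\Phi:\mathcal H\to K$ be the nearest-point map. This map is odd, monotone and 1-Lipschitz. Let $G$ be a standard Gaussian in $\mathcal H$, and put $\lambda=32/\sqrt m$ and $M=\Phi(\lambda G)$.

Suppose that $M$ has $s$ eigenvalues in $(-1,1)$. The matrices of $\mathcal H$ supported on the corresponding eigenspace form a subspace of dimension at least $s^2/2-|W|$. For small $H$ in this subspace we have $M\pm H\in K$. Hence $H$ is orthogonal to $\lambda G-M$, and $\Phi(\lambda G+H)=M+H$. By monotonicity, the remaining directions contribute nonnegatively to the divergence of $\Phi$. Gaussian integration by parts now gives
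$$\mathbb E\,s^2/2-|W|\le\mathbb E\,(\operatorname{div}\Phi)(\lambda G)=\lambda^{-1}\mathbb E\langle G,M\rangle\le\lambda^{-1}m\sqrt m=m^2/32 .$$
So $\mathbb E s^2\le m^2/8$, and $s<m/2$ with probability at least $\frac12$.

For a unit vector $v$, the quantity $\langle v,Mv\rangle$ is an odd, $\lambda$-Lipschitz function of $G$. Put $\Lambda=\sqrt{2\log(8|V|+8)}$. By Gaussian concentration, with probability at least $\frac34$ we have $|\langle v,Mv\rangle|\le\lambda\Lambda\|v\|^2$ for all $v\in V$.

Fix $M$ with both properties. After replacing $M$ by $-M$ if necessary, at least $m/4$ of its eigenvalues equal $-1$. Then $(I+M)^{1/2}$ has rank at most $3m/4$. It preserves the norms in $W$, and changes the squared norms in $V$ by a relative error of at most $32\Lambda/\sqrt m$.

Repeat this step on the images until the dimension is at most $t$. The errors are dominated by a geometric series with sum $O(\Lambda/\sqrt t)$. For a suitable $t$ of the stated order, this sum is at most $\eta/2$ and $t^2\ge 32|W|$. ∎

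## 3 Preserving Incidences with Circles and Spheres

We begin with an easier problem, whose constructions are used again later. Say that $f$ *preserves $k$-incidences* on $X$ if, for all $x\in X$ and $S\subseteq X$ with $|S|\le k$,
$$x\in\mathcal O(S)\iff f(x)\in\mathcal O(f(S)).$$
Such a map is injective, by the case $|S|=1$.

Small distortion does not imply this property: an arbitrarily small shear moves the fourth vertex of a square off the circle through the other three. On the other hand, incidences alone can force a right angle to stay right.

For nonzero orthogonal vectors $u,v$, let the *frame* $F(u,v)$ consist of the corners $0,u,u+v,v$ of a rectangle and the midpoints of its four sides. A map $g$ with $g(0)=0$ *respects* the frame if

- it is injective on the frame, and $g(u),g(v)$ are linearly independent;
- it sends collinear triples of the frame to collinear triples;
- it sends each concyclic quadruple of the frame into a circle or a line.

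The next lemma is a form of Reim's theorem from elementary geometry.

**Lemma 2.** *If $g$ respects $F(u,v)$, then $g(u+v)=g(u)+g(v)$ and $g(u)\perp g(v)$.*

*Proof.* The images of the corners lie on a circle, and the images of the midpoints lie in its plane. Write $\alpha(AB)$ for the direction of a line $AB$ in this plane, as an angle modulo $\pi$. Any four distinct points on a circle or a line satisfy
$$\alpha(AB)+\alpha(CD)\equiv\alpha(AD)+\alpha(BC).$$
For a circle, this holds because the chord from $e^{i\varphi}$ to $e^{i\varphi'}$ has direction $(\varphi+\varphi'+\pi)/2$.

Consider the pairs $(0,u)$, $(v/2,\,u+v/2)$ and $(v,\,u+v)$. Any two of them are opposite sides of a rectangle, and the other sides of these rectangles always lie on the same two lines. So the directions of the three image pairs have equal pairwise sums, and are therefore equal. In particular, $g(u+v)-g(v)$ is parallel to $g(u)$. By symmetry, $g(u+v)-g(u)$ is parallel to $g(v)$. The images of the corners thus form a parallelogram, which is a rectangle since it is inscribed in a circle. ∎

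A map that preserves 3-incidences may bend lines into circles. To deal with this, we add a point that plays the role of infinity. The *inversion* with center $w$ is $\iota_w(z)=w+(z-w)/\|z-w\|^2$. It takes circles and lines to circles and lines. Three points are collinear exactly when their inverses lie on a circle or line through $w$.

Let $Y$ be a finite set that contains $0$ and lies in the ball of radius 2 about $0$. Fix $w$ with $\|w\|=3$, and put $Y^*=\iota_w(Y)\cup\{w\}$. Given $f:Y^*\to\mathbb R^t$ that preserves 3-incidences, define
$$g=\iota_{f(w)}\circ f\circ\iota_w,\qquad\text{translated so that }g(0)=0. \tag{3}$$
Then $g$ is injective, preserves collinearity and non-collinearity of triples, and respects every frame in $Y$.

**Theorem 1.** *Every $n$-point Euclidean set has a linear map into $O(\sqrt n+k\log n)$ dimensions that preserves $k$-incidences. There are $n$-point sets for which every map that preserves 3-incidences needs $\Omega(\sqrt n)$ dimensions.*

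*Proof.* Apply Corollary 1 with $W=X$, $j=k+1$ and $\eta=\frac12$. For $U\subseteq X$ with $|U|\le k+1$, the resulting map $T$ is injective on $\mathcal L(U)$, and $\|Tz\|^2=\|z\|^2$ on $U$. So $U$ is cospherical exactly when $TU$ is. Now $x\in\mathcal O(S)$ means that $x\in\mathcal L(S)$, and that $S\cup\{x\}$ is cospherical if $S$ is. Both conditions are unchanged by $T$.

For the lower bound, let $Y=\bigcup_{i<j\le d}F(e_i,e_j)$, which has $O(d^2)$ points. If $f$ preserves 3-incidences on $Y^*$, then by Lemma 2 the vectors $g(e_1),\dots,g(e_d)$ are nonzero and pairwise orthogonal. Here and below, a hard set with fewer than $n$ points is padded arbitrarily. ∎

## 4 The General Case

The map of Theorem 1 ties all points rigidly to the origin. This gives poor quantitative control of a small sphere that lies far from the origin. We first show that a few local centers per point repair the defect. We then show that the resulting logarithmic factor cannot be avoided by any method.

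### 4.1 Rigid Rods to Nearby Hubs

Given a linear map $T$, call a point $c$ a *$\sigma$-hub* of a set $U$ if
$$\|T(y-c)\|=\|y-c\|\le\sigma\operatorname{diam}U\qquad\text{for all }y\in U.$$

**Proposition 1.** *Let $\sigma\ge1$, and let $\eta\sigma$ be at most a sufficiently small absolute constant. Let $|S|\ge2$ and $U=S\cup\{x\}$. Suppose that $S$ and $U$ have $\sigma$-hubs $c_S$ and $c_U$, and that $T$ is $\eta$-isometric on $\mathcal L(U\cup\{c_S,c_U\})$. Then $T$ preserves $\mathrm{ad}(x,S)$, $\rho(S)$, $\mathrm{sd}(x,S)$ and $\delta(x,S)$ within a factor of $1+O(\eta\sigma)$. The implied constant is absolute.*

*Proof.* The claim for $\mathrm{ad}$ is immediate. Since $T$ is injective on $\mathcal L(S)$ and preserves the distances from $S$ to $c_S$, the set $S$ is cospherical exactly when $TS$ is. If neither is, we are done.

Otherwise, use the notation of Section 2, with primes for the image. Write the center of $\mathcal O(TS)$ as $To'$, where $o'\in\mathcal L(S)$. For $c\in\{c_S,c_U\}$ consider
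$$A_c(z)=\mathrm{pow}'(Tz)-\mathrm{pow}(z)-E_T(z-c,z-c).$$
The quadratic terms cancel, so $A_c$ is affine, with
$$A_c(z+v)-A_c(z)=2\langle o-o',v\rangle+2E_T(c-o',v). \tag{4}$$
It vanishes on $S$, and hence on $\mathcal L(S)$.

First take $c=c_S$ and $v=o-o'$ in (4). Since $\|c_S-o\|\le3\sigma\rho$, we obtain
$$\|o-o'\|\le\eta\|c_S-o'\|\le\eta\,(3\sigma\rho+\|o-o'\|).$$
So $\|o-o'\|\le4\eta\sigma\rho$, and for $y\in S$ we get $\rho'=\|T(y-o')\|=(1+O(\eta\sigma))\rho$. It follows that the preimage of $\mathcal O(TS)$ in $\mathcal L(S)$ is within Hausdorff distance $O(\eta\sigma)\rho$ of $\mathcal O(S)$. As $r_+\ge\rho$, we conclude that $r_+'=(1+O(\eta\sigma))r_+$.

Next take $c=c_U$, $z=P(x,S)$ and $v=x-z$. Then $\|v\|=a$, $v\perp o-o'$, and $E_T(x-c_U,x-c_U)=0$. Also $\operatorname{diam}U\le2r_+$, so $\|c_U-o'\|\le2\sigma r_++2\rho\le4\sigma r_+$. By (4),
$$|\mathrm{pow}'(Tx)-\mathrm{pow}(x)|=2|E_T(c_U-o',v)|\le8\eta\sigma\,a\,r_+ .$$
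Thus the plane vector $(\mathrm{pow}(x),2a\rho)$ moves by $O(\eta\sigma)\,a\,r_+$. By (1) its length is $r_-r_+$, and $a\le r_-$. Therefore $r_-'r_+'=(1+O(\eta\sigma))\,r_-r_+$. Dividing by $r_+'$ and by $2\rho'$ gives the claims for $\mathrm{sd}$ and $\delta$. ∎

To supply hubs for all subsets at once we use Cohen's least-element lists [Coh97]. The argument is in the spirit of the distance oracles of Thorup and Zwick [TZ05].

**Lemma 3.** *Let $X$ be a metric space with $n\ge2$ points. There are lists $H(x)\subseteq X$, each of size at most $3\log_2n$, with the following property. For every nonempty $U\subseteq X$, some $c\in\bigcap_{x\in U}H(x)$ lies within distance $6\log_2n\cdot\operatorname{diam}U$ of every point of $U$.*

*Proof.* Order $X$ uniformly at random. Let $H(x)$ consist of the points that come first in some closed ball $B(x,r)$. Its size is at most the number $R$ of records of the random order, when $X$ is scanned by increasing distance from $x$ with ties broken in advance. The variable $R$ is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$, so $\mathbb E\,2^R=n+1$. By Markov's inequality and a union bound, some order has $|H(x)|\le\ell=\lfloor3\log_2n\rfloor$ for all $x$.

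Let $\Delta=\operatorname{diam}U$, fix $y\in U$, and let $c_i$ be the first point of $B(y,2i\Delta)$. The points $c_0,\dots,c_\ell$ all belong to $H(y)$, and their ranks do not increase. So $c_i=c_{i+1}$ for some $i<\ell$. For each $x\in U$,
$$B(y,2i\Delta)\subseteq B(x,(2i+1)\Delta)\subseteq B(y,(2i+2)\Delta).$$
Hence $c_i$ comes first in the middle ball as well, and we take $c=c_i$. ∎

### 4.2 A Hard Configuration

Each frame in Theorem 1 spends new points to force one right angle. We now use approximate rectangles that share their vertices, so that each point helps to force about $\log n$ nearly right angles. The sharing follows the pattern of the butterfly graph.

Let $L\ge2$ and $d=L^22^L$, and work in $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$. We use scales $1=\beta_{L+1}>\beta_L>\dots>\beta_0>0$, to be chosen later, with $\beta_{l-1}\le\beta_l/4$. Put $\theta=\beta_0$ and $\tau=\theta^{L+1}$.

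*Butterflies.* A butterfly is specified by pairwise disjoint sets $A_1,B_1,\dots,A_L,B_L\subseteq\{1,\dots,d\}$ with $|A_l|=2^{l-1}$ and $|B_l|=2^{L-l}$. Index the elements of these sets by binary strings. For $p\in\{0,1\}^{L+1}$, let $a_l(p)\in A_l$ be indexed by the prefix $(p_1,\dots,p_{l-1})$, and let $b_l(p)\in B_l$ be indexed by the suffix $(p_{l+2},\dots,p_{L+1})$. Define
$$y_p=\sum_{l=1}^Lp_l\,\theta^l\,e_{a_l(p)},\qquad u_p=\tau e_0+\sum_{l=1}^Lp_{l+1}\,\tau\beta_l\,e_{b_l(p)} .$$

Add up the nonzero terms of each sum in order of decreasing length. Whenever a term $v$ is added to a nonzero partial sum $u$, include the frame $F(u,v)$. Also include $F(y_p,u_p)$ if $y_p\ne0$. The frame that adds the $l$-th term of $y_p$ depends only on $p_1,\dots,p_l$. The one that adds the $l$-th term of $u_p$ depends only on $p_{l+1},\dots,p_{L+1}$. So a butterfly has $O(2^L)$ frames.

*Tests.* For $1\le l\le L$, let $q$ be obtained from $p$ by flipping bit $l$. The pair
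$$x=y_q+u_q,\qquad S=\{y_p,\ y_p+u_p,\ y_q\}$$
is a *test of level $l$*. The point $y_q+u_p$ completes $S$ to a rectangle. The vectors $u_p$ and $u_q$ differ only in terms of index less than $l$. Hence
$$\mathrm{sd}(x,S)\le\|u_q-u_p\|\le2\tau\beta_{l-1},\qquad\tau\le\|u_q\|\le2\tau,\qquad\|y_q-y_p\|\ge\theta^L. \tag{5}$$

*The set $Y$.* Split $\{1,\dots,d\}$ into $L$ blocks, and split each block $I$ into parts $I_1,\dots,I_L$ of size $2^L$. Include the frames $F(e_i,e_j)$ for distinct $i,j$ in a common block, and all the frames $F(e_0,e_i)$. Include also all the points $\theta^le_i$ and $\tau\beta_le_i$, for $1\le l\le L+1$ and $0\le i\le d$.

For two distinct blocks $I,J$ and a shift $s$ modulo $L$, tile each product $I_l\times J_{l+s}$ with $2^{L+1}$ boxes $A_l\times B_l$ of shape $2^{l-1}\times2^{L-l}$. Form $2^{L+1}$ butterflies, the $i$-th of which uses the $i$-th box for every $l$.

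Let $Y$ be the union of all these points and frames. Every pair of indices from different blocks lies in a box of some butterfly. The set $Y$ lies in the ball of radius 2, and
$$|Y|=O(L^34^L)=O(d^2/L). \tag{6}$$

We state the key property with a general control function $\omega$, because Section 5.2 needs a nonlinear one.

**Proposition 2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\omega(0)=0$ and $\omega(1)\ge1$. The scales can be chosen so that $t\ge d$ for every $g:Y\to\mathbb R^t$ with $g(0)=0$ that satisfies the following.*

*(a) $g$ is injective, sends collinear triples to collinear triples, and respects all the frames.*

*(b) $\|g(y)\|/\|g(z)\|\le\omega(\|y\|/\|z\|)$ for all nonzero $y,z\in Y$.*

*(c) $\mathrm{sd}(g(x),g(S))\le\omega(\beta_{l-1})\,\|g(u_q)\|$ for every test of level $l$.*

*Proof.* In this proof, implied constants depend only on $L$, and $\kappa>0$ is sufficiently small in terms of $L$. Write $\gamma_l=\omega(\beta_{l-1})$. Choose $\beta_L,\beta_{L-1},\dots,\beta_0$ successively so that
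$$\gamma_l\,\omega(1/\beta_l)\le\kappa\qquad(l=L+1,\dots,1).$$
In particular, $\gamma_1\le\dots\le\gamma_{L+1}\le\kappa$.

Let $v_i=g(e_i)/\|g(e_i)\|$ and $\mu=\|g(\tau e_0)\|$. By (a), $g$ sends multiples of $e_i$ to multiples of $v_i$. By Lemma 2:

- $v_0\perp v_i$ for $i\ge1$, and $v_i\perp v_j$ for distinct $i,j$ in a common block;
- $g(y_p)$ and $g(u_p)$ are the sums of the images of their terms;
- $g(y_p+u_p)=g(y_p)+g(u_p)$.

By (b), for all $i,j$ and $l<l'\le L+1$,
$$\frac{\mu}{\omega(1/\beta_l)}\le\|g(\tau\beta_le_i)\|\le\gamma_{l+1}\,\mu,\qquad\|g(\theta^{l'}e_j)\|\le\gamma_1\|g(\theta^le_i)\|. \tag{7}$$

Fix a test of level $l$, and put $a=a_l(p)$, $\xi=g(y_q)-g(y_p)$ and $\zeta=g(u_p)$. The sums $y_p$ and $y_q$ agree before their $l$-th terms, and these terms differ by $\pm\theta^le_a$. So (7) gives
$$\xi/\|\xi\|=\pm v_a+O(\gamma_1),\qquad\mu=O(\kappa\|\xi\|),$$
$$\zeta=\pm\mu v_0+O(\kappa\mu),\qquad g(u_q)=\zeta+O(\gamma_l\mu).$$
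Since $v_a\perp v_0$ and $\kappa$ is small, we have $\|\zeta\|\le\|\xi\|$, and the angle between $\xi$ and $\zeta$ has sine at least $\frac12$.

Translate by $-g(y_p)$. Then $g(S)$ becomes $\{0,\zeta,\xi\}$, whose circumradius is at most $2\|\xi\|$ by the law of sines. The point $g(x)$ becomes $\xi+\zeta+O(\gamma_l\mu)$. With respect to this circle, the point $\xi+\zeta$ has power $2\langle\xi,\zeta\rangle$ and satisfies $r_+\le5\|\xi\|$. By (c), it also satisfies $r_-=O(\gamma_l\mu)$. Identity (1) now gives $\langle\xi,\zeta\rangle=O(\gamma_l\mu\|\xi\|)$, and hence
$$\langle v_a,g(u_p)\rangle=O(\gamma_l\mu). \tag{8}$$

Let $p'$ be obtained from $p$ by flipping bit $l+1$. This changes neither $a$ nor $b=b_l(p)$, so (8) holds for $p'$ too. It also leaves unchanged the terms of $u_p$ of index greater than $l$. By (7),
$$g(u_{p'})-g(u_p)=\pm g(\tau\beta_le_b)+O(\gamma_l\mu).$$
Subtracting the two instances of (8) and using the lower bound in (7), we get
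$$\langle v_a,v_b\rangle=O\big(\gamma_l\,\omega(1/\beta_l)\big)=O(\kappa).$$

The prefix and the suffix of $p$ can be chosen independently, so this holds for every $(a,b)\in A_l\times B_l$. It therefore holds for every pair of indices from different blocks. For small $\kappa$, the Gram matrix of $v_1,\dots,v_d$ has unit diagonal and off-diagonal entries of absolute value less than $1/d$. It is nonsingular, so $t\ge d$. ∎

### 4.3 The Main Theorem

**Theorem 2.** *Let $n\ge2$. All implied constants below are absolute.*

*(i) Let $0<\varepsilon\le\frac12$ and $k\ge1$. Every $n$-point Euclidean set $X$ has a linear map into*
$$t=O\big(\sqrt{n\log n}+\varepsilon^{-2}k\log^3n\big)$$
*dimensions that preserves $\mathrm{sd}(x,S)$, $\mathrm{ad}(x,S)$ and $\rho(S)$ within a factor of $1+\varepsilon$, for all $x\in X$ and $S\subseteq X$ with $|S|\le k$.*

*(ii) For every $D\ge1$ there is an $n$-point Euclidean set $X$ such that every map $f:X\to\mathbb R^t$ that preserves $\mathrm{sd}(x,S)$ within a factor of $D$, for all $x\in X$ and $S\subseteq X$ with $|S|\le3$, has $t=\Omega(\sqrt{n\log n})$.*

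*Proof.* (i) Take the lists of Lemma 3, and let $W=\{x-c:\ x\in X,\ c\in H(x)\}$. Then $|W|=O(n\log n)$. Put $\sigma=6\log_2n$, and apply Corollary 1 with $j=k+3$ and with $\eta$ a small constant multiple of $\varepsilon/\sigma$. Every subset of $X$ then has a $\sigma$-hub in $X$. Proposition 1 gives the claim for $|S|\ge2$, and for $|S|=1$ it is immediate.

(ii) We may assume that $n$ is large. Take the largest $L$ for which (6) guarantees $|Y|<n$. Then $L=\Theta(\log n)$ and $d^2=\Theta(nL)$. Let $X=Y^*$, let $f$ be as in the statement, and define $g$ by (3). Since $f$ preserves 3-incidences, $g$ satisfies (a).

The points of $Y$ are at distances between 1 and 5 from $w$. The points of $f(\iota_w(Y))$ are at distances between $1/(5D)$ and $D$ from $f(w)$. The identity
$$\|\iota_w(y)-\iota_w(z)\|=\frac{\|y-z\|}{\|y-w\|\,\|z-w\|}$$
therefore shows that $g$ preserves distances within a factor that depends only on $D$.

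Now suppose that $x$ and a triple $S$ are at distance at least $r$ from the center of an inversion $\iota$. We claim that
$$\mathrm{sd}(\iota x,\iota S)\le4r^{-2}\,\mathrm{sd}(x,S).$$
If $\mathrm{sd}(x,S)\le r/2$, apply the identity to $x$ and its nearest point on $\mathcal O(S)$. Otherwise, use the bound $\mathrm{sd}(\iota x,\iota S)\le2/r$. So $g$ increases distances to circles by at most a factor that depends only on $D$.

Together with (5), this gives (b) and (c) for $\omega(s)=C_Ds$, where $C_D$ does not depend on the scales. Choose the scales for this $\omega$. Proposition 2 then yields $t\ge d$. ∎

*Remark 1.* The hard set must depend on $D$, since for a fixed $X$ the map of Theorem 1 has some finite distortion. Our set has a very large ratio of diameter to minimum distance. In the $\Omega(\sqrt n)$ example of Theorem 1, this ratio is bounded by a constant.

*Remark 2.* The set in (ii) can be taken affinely independent, so exact coincidences are not the cause of the lower bound. Indeed, fix $t<d$, and suppose that sets arbitrarily close to $X$ have maps into $\mathbb R^t$ as in (ii). After translation, a subsequence of these maps converges to an injective map on $X$. The function $\mathrm{sd}(x,S)$ is continuous as long as $S$ consists of at most three distinct points. So the limit also preserves $\mathrm{sd}$ within a factor of $D$, which is impossible.

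## 5 Applications

### 5.1 Circumradii of Tetrahedra

The circumradius of a triangle is the product of its sides divided by four times its area, so Magen's embedding preserves it. One dimension higher, no such reduction is possible.

**Theorem 3.** *Fix $D>1$. The worst-case dimension needed to preserve within a factor of $D$ all distances, all areas of triangles, and all volumes and circumradii of tetrahedra of an affinely independent $n$-point set is $\Theta(\sqrt{n\log n})$.*

*Proof.* The volume of a simplex is a constant times a product of affine distances. So the upper bound follows from Theorem 2(i) with $k=4$.

For the lower bound, suppose that $f$ preserves the listed quantities. Let $S$ be a triple and let $x\notin S$. Then $f$ preserves $\rho=\rho(S)$ and $a=\mathrm{ad}(x,S)$ within a factor of $D^{O(1)}$.

Let $R=\rho(S\cup\{x\})$. The center of the corresponding sphere is at distance $s=\sqrt{R^2-\rho^2}$ from the center of $\mathcal O(S)$, in the direction normal to $\mathcal L(S)$. Since $x$ lies on this sphere, $|\mathrm{pow}(x)|=2sa$. By (1),
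$$\delta(x,S)=aR/\rho .$$
By (2), $\mathrm{sd}(x,S)$ is within an absolute constant factor of $\min(\delta,\sqrt{\delta\rho})$. Hence $f$ preserves $\mathrm{sd}(x,S)$, for all $|S|\le3$, within a factor that depends only on $D$. Now apply Theorem 2(ii) and Remark 2. ∎

### 5.2 Distances to Flats in Hyperbolic Space

For $x\in\mathbb H^N$ and $S\subset\mathbb H^N$, let $\mathrm{hd}(x,S)$ be the distance from $x$ to the *flat* spanned by $S$, that is, to the smallest totally geodesic subspace that contains $S$. This is the direct analogue of Magen's affine distance. We use the same notation for flats spanned by ideal points.

In the half-space model $\mathbb R^{N-1}\times(0,\infty)$, the flats are the upper halves of those Euclidean spheres and flats that are symmetric in the boundary. For a point $x$ at height $h$, we have
$$\sinh^2\mathrm{hd}=\frac1{h^2}\Big(a^2+\frac{\mathrm{pow}(x)^2}{4\rho^2}\Big)=\frac{\delta^2}{h^2}. \tag{9}$$
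Here $a$, $\mathrm{pow}$, $\rho$ and $\delta$ refer to the Euclidean sphere, and the second summand is absent for a vertical flat. For hyperplanes this is the standard distance formula. The general case follows because $\sinh^2$ of the distance is additive over an intersection of mutually orthogonal hyperplanes.

**Theorem 4.**

*(i) Every $n$-point subset of $\mathbb H^N$ has a map into $\mathbb H^t$, with $t=O(\sqrt{n\log n}+\varepsilon^{-2}k\log^3n)$, that preserves $\mathrm{hd}(x,S)$ within a factor of $1+\varepsilon$ for all $|S|\le k$.*

*(ii) For every $D$ there is an $n$-point set for which preserving $\mathrm{hd}(x,S)$ within a factor of $D$, for all $|S|\le3$, requires $t=\Omega(\sqrt{n\log n})$.*

*(iii) For every $D$ there is an $n$-point set for which doing so for all $|S|\le2$ requires $t=\Omega(\sqrt n)$.*

*Proof.* (i) Let a bar denote reflection in the boundary. The flat spanned by $S$ is the upper half of $\mathcal O(S\cup\bar S)$. Carry out the proof of Theorem 2(i) for $X\cup\bar X$ and $2k$, but apply Lemma 1 only to the horizontal components of the vectors, and leave heights unchanged. The resulting linear map still satisfies the hypotheses of Proposition 1, and it commutes with the reflection. By (9), it preserves $\sinh\mathrm{hd}$ within a factor of $1+\varepsilon$. By the concavity of $\operatorname{arsinh}$, it does the same for $\mathrm{hd}$.

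*Passing to the boundary.* Both lower bounds use the following limit argument, with $k=3$ or $k=2$. Let $Z$ be a finite set of ideal points and interior points. We call the interior points *probes*. Add to $Z$ a probe $Q_0$ that lies on no line through two of the ideal points. Add also one further probe on each ray from $Q_0$ to an ideal point of $Z$.

In the Klein model, flats are the intersections of affine subspaces with the unit ball. Consider there the sets $\lambda Z$ with $\lambda<1$, which consist of interior points. Suppose that each of them has a map $f_\lambda$ into $\mathbb H^t$ that preserves $\mathrm{hd}$ within a factor of $D$ for $|S|\le k$. Normalize so that $f_\lambda(\lambda Q_0)$ is the center of the ball. Along a subsequence $\lambda\to1$, the points $f_\lambda(\lambda z)$ converge to limits $g(z)$ in the closed ball.

The bounds on distances show that probes go to distinct interior points and that ideal points go to ideal points. Distinct ideal points $z,z'$ also have distinct images. Indeed, the image of the probe on the ray $Q_0z$ lies on the line $g(Q_0)g(z)$, and is at positive distance from the line $g(Q_0)g(z')$.

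Affine dependence is a closed condition, so $g$ keeps dependent sets of at most $k+1$ points dependent. Two or three distinct ideal points are affinely independent, so the flats they span vary continuously. Hence $g$ preserves, within a factor of $D$, the distance from a probe to any flat spanned by between 2 and $k$ ideal points.

It remains to choose $Z$ so that such a map $g$ forces $t>d$. Then some $\lambda Z$ has no suitable map into $\mathbb H^d$.

(ii) Return to half-space coordinates. Let the ideal points be $Y\cup\{\infty\}$, with $Y$ as in Section 4.2. Take the probes $(0,\|z\|)$ for all nonzero $z\in Y$, and $(y_q+u_q,\|u_q\|)$ for every butterfly and every $q$. Then $|Z|=O(d^2/L)$.

Choose coordinates in the target so that $g(\infty)=\infty$ and $g(0)=0$. Four ideal points are coplanar exactly when they lie on a circle, or on a line extended by $\infty$. So $g:Y\to\mathbb R^{t-1}$ sends collinear triples to collinear triples, and concyclic quadruples into circles or lines.

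A probe $(x,h)$ with $x\in Y$ lies on the line from $x$ to $\infty$, so it goes to some $(g(x),h')$. Put $\psi(s)=\sinh(D\operatorname{arsinh}s)$. For $S'\subseteq Y$ with $|S'|\le2$, formula (9) for the flat spanned by $S'\cup\{\infty\}$ gives
$$\psi^{-1}\Big(\frac{\mathrm{ad}(x,S')}h\Big)\le\frac{\mathrm{ad}(g(x),g(S'))}{h'}\le\psi\Big(\frac{\mathrm{ad}(x,S')}h\Big). \tag{10}$$
Taking $x=0$ and $S'=\{u,v\}$ shows that $g(u)$ and $g(v)$ are independent for every frame $F(u,v)$. This completes (a). Taking $x=0$, $h=\|z\|$, and $S'=\{y\}$ or $\{z\}$ gives
$$\|g(y)\|/\|g(z)\|\le\psi(\|y\|/\|z\|)\,/\,\psi^{-1}(1),$$
which is a bound of the form (b).

Now consider a test $(x,S)$ of level $l$, and its probe $Q=(x,h)$ with $h=\|u_q\|$. Raising $x$ to height $h$ adds $h^2$ to its power. So (9) gives
$$|h\sinh\mathrm{hd}(Q,S)-\delta(x,S)|\le h^2/\operatorname{diam}S,$$
and the same holds in the image. By (2) and (5), $\delta(x,S)\le3\tau\beta_{l-1}$ and $h/\operatorname{diam}S\le2\theta$. Hence $\sinh\mathrm{hd}(Q,S)\le5\beta_{l-1}$. Using (2) in the image, we obtain
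$$\mathrm{sd}(g(x),g(S))\le2h'\Big(\psi(5\beta_{l-1})+\frac{h'}{\operatorname{diam}g(S)}\Big).$$

Apply (10) to $S'=\{y_q\}$ and to $S'=\{y_p\}$. Since $g(x)-g(y_q)=g(u_q)$ and $\|x-y_p\|/h\ge1/(2\beta_{l-1})$, we get
$$h'\le\frac{\|g(u_q)\|}{\psi^{-1}(1)},\qquad\frac{\operatorname{diam}g(S)}{h'}\ge\psi^{-1}\Big(\frac1{2\beta_{l-1}}\Big)-\psi(1).$$
The ratio $\mathrm{sd}(g(x),g(S))/\|g(u_q)\|$ never exceeds 1, because $y_q\in S$. The last two displays show that it tends to 0 with $\beta_{l-1}$, at a rate that depends only on $D$. So (b) and (c) hold for a function $\omega$ that depends only on $D$. With the scales chosen for this $\omega$, Proposition 2 gives $t-1\ge d$.

(iii) Start from the ideal points $Y\cup\{\infty\}$, where $Y=\bigcup_{i<j\le d}F(e_i,e_j)$, and normalize $g$ as in (ii). We add $O(1)$ points per frame to ensure that $g$ respects it. Then $|Z|=O(d^2)$, and Lemma 2 gives $t-1\ge d$.

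For every coplanar quadruple in $F(u,v)\cup\{\infty\}$, add as a probe the crossing point of the diagonals of the ideal quadrilateral. The images of the diagonals meet, so the quadruple stays coplanar.

It remains to keep $g(\infty)$ off the boundary of the plane $\Pi'$ spanned by $g(0),g(u),g(v)$. Let $\Pi$ be the plane spanned by $0,u,v$, and let $Q_1,\dots,Q_5$ be the consecutive vertices of a right-angled pentagon in $\Pi$. Write $R_Q$ for the point reflection in $Q$, and put $\phi=R_{Q_5}\cdots R_{Q_1}$. On $\Pi$, each $R_{Q_i}$ is the product of the reflections in the two sides at $Q_i$, so $\phi$ telescopes to the identity. On the normal directions, $\phi$ acts as $(-1)^5=-1$. Hence $\phi(\infty)\ne\infty$.

Add the following points to $Z$:

- the five vertices $Q_i$;
- for each $i$, two distinct probes on the sides of the ideal triangle $0,u,v$ that are collinear with $Q_i$;
- the images of $0,u,v,\infty$ under the partial products $R_{Q_i}\cdots R_{Q_1}$.

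Then each $g(Q_i)$ lies in $\Pi'$. For an ideal point $z$, the point $R_Qz$ is the other end of the line through $z$ and $Q$. So $\phi'=R_{g(Q_5)}\cdots R_{g(Q_1)}$ satisfies $\phi'(g(z))=g(\phi(z))$ for $z\in\{0,u,v,\infty\}$. It preserves $\Pi'$ and fixes three of its ideal points, so it is the identity on $\Pi'$. But it moves $g(\infty)$, which is therefore not on the boundary of $\Pi'$. ∎

*Remark 3.* Theorem 4 is tight for flats of every fixed dimension at least two. For hyperbolic lines it leaves a gap of $\sqrt{\log n}$, which we have not closed. We also do not know whether the factor $\log^3n$ in Theorem 2(i) can be lowered to $\log n$.
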